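\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Block-Diagonalization for\\ Sparse PCA with Multiple Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-diagonalization accelerates Sparse PCA because, on a block-diagonal matrix, some optimal sparse component lies in a single block. Del Pia, Zhou and Zhu, who introduced the method, asked whether its guarantees carry over to several components. We determine how far they do for $r$ orthonormal $k$-sparse components that are optimized jointly. Some optimal solution always meets at most $\binom r2+1$ blocks, and for every $r$ we construct a matrix on which every optimal solution meets that many. In dimension $d$, with blocks of size $d^\star$ at threshold $\eps$, the upper bound gives additive error $rk\eps$ from $(d/d^\star)^{\binom r2}$ small sub-problems. This exponent is nearly optimal among all algorithms. For $r\ge4$ and large $k$, any exponent below $\binom r2-2$ would give a polynomial speedup for affine degeneracy testing. Under the Exponential Time Hypothesis, the best exponent is $\Theta(r\min\{r,k\})$ for all large $r$ and $k$, even when the blocks have constant size.
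\end{abstract}

\section{Introduction}

This paper concerns Sparse Principal Component Analysis (Sparse PCA) with several components. The task is to find $r$ orthonormal vectors, each using at most $k$ of the $d$ features, that together explain as much variance as possible \citep{CP22}. Exhaustive search examines about $d^{rk}$ supports.

For $r=1$, \citet{DZZ25} showed that block structure removes most of this cost. They discard the covariances of magnitude at most $\eps$, split the features into connected blocks of size at most $d^\star$, and run a solver on each block. The loss is at most $k\eps$, and the work is that of about $d/d^\star$ problems of size $d^\star$. Their paper closes by asking for similar guarantees with multiple components.

\citet{CH26} obtained a block-by-block decomposition for components that are extracted \emph{one at a time}, each being optimal given the earlier ones. Such a sequence need not maximize the total variance. We treat the joint problem, where the answer is different. Components can spend a few coordinates in other blocks in order to become orthogonal, and each \emph{pair} of components can bring one more block into play.

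\textbf{Our contributions.} Throughout, $m:=\binom r2$.
\begin{itemize}
\item We find the exact number of blocks that must be solved together. It is $m+1$: this many always suffice (Theorem~\ref{thm:structure}), and an example needs all of them (Theorem~\ref{thm:example}).
\item We extend the framework to $r$ components, with additive error $rk\eps$ and $(d/d^\star)^m$ calls to a solver (Theorem~\ref{thm:alg}). For two components, the number of calls remains linear.
\item We show that an algorithm of any kind with exponent below $m-2$ would refute the affine degeneracy conjecture in the bit model (Theorem~\ref{thm:degeneracy}).
\item Under the Exponential Time Hypothesis (ETH), we show that the best exponent is $\Theta(r\min\{r,k\})$ (Theorem~\ref{thm:eth}). Thus, for $k\le r$, exact block structure improves the exponent of exhaustive search by at most a constant factor.
\end{itemize}

\textbf{Our techniques.} For the upper bound, we show that any reweighting of the blocks that keeps an optimal solution orthogonal also preserves the variance of each surviving component. The lower bounds use a \emph{core} block that contains $r$ valuable, almost orthogonal vectors. Their inner products have to be cancelled in \emph{helper} blocks. We design two families of helpers. In the first, a Laplacian inequality on triangular matrices makes each helper efficient along exactly one prescribed ray of $\R^m$. The second has helpers of absolute constant size, and a count of transcendence degrees excludes their unintended uses.

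\textbf{Paper organization.} Section~\ref{sec:setting} defines the problem. Section~\ref{sec:approach} gives the structure theorem and the algorithm, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discussion} discusses their scope. Further related work and all proofs are in the appendix.

\section{Problem setting and motivation}\label{sec:setting}

For a symmetric $A\in\R^{d\times d}$ and positive integers $k$ and $r\le d$, let
\begin{equation}\label{spca}\tag{SPCA$_r$}
\opt_r(A,k):=\max\ \tr(X^\top AX)\quad\text{s.t. } X=(x_1,\dots,x_r),\ \ X^\top X=I_r,\ \ \|x_j\|_0\le k\ \ (j\in[r]).
\end{equation}
If $A$ is block-diagonal, we say that $X$ \emph{meets} a block when it has a nonzero row in that block.

\textbf{Motivating idea.} Suppose that one block contains two sparse vectors of high variance with inner product $-\eta^2$. Rotating them within the block may destroy their sparsity or their variance. They also become orthogonal if we give both the entry $\eta$ on one coordinate of another block. A block that is useless by itself can therefore belong to an optimal solution. With $r$ components there are $m$ inner products to cancel, and choosing the blocks that cancel them is a combinatorial problem in dimension $m$.

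\textbf{Additional notation.} We write $[n]=\{1,\dots,n\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. The principal submatrix on a set $S$ is $A_{S,S}$. The \emph{$\eps$-blocks} of $A$ are the connected components of the graph with edges $\{i,j\}$ such that $|A_{ij}|>\eps$. The largest size $d^\star$ of an $\eps$-block is the $\eps$-intrinsic dimension of \citet{DZZ25}.

\section{Our approach}\label{sec:approach}

\subsection{Algorithm}

Algorithm~\ref{alg} first finds the group of blocks that is best for one component. It then tries this group together with every choice of $m$ others.

\begin{algorithm}[ht]
\caption{Block-diagonalization for $r$ components}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} Symmetric $A$, integers $k,r$, threshold $\eps\ge0$, an exact solver for \eqref{spca}
\State Merge the $\eps$-blocks greedily into groups of size below $2d^\star$, all but at most one of size at least $d^\star$
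\State Number the groups $S_1,\dots,S_p$ so that $S_1$ maximizes $\opt_1(A_{S_l,S_l},k)$
\For{each union $S$ of $S_1$ and $\min\{m,p-1\}$ other groups}
\State Solve \eqref{spca} on $A_{S,S}$ and pad the solution with zeros
\EndFor
\State \textbf{Return} the solution of largest value
\end{algorithmic}
\end{algorithm}

\subsection{Approximation guarantees and computational speedups}

The algorithm relies on the following theorem. Its case $r=1$ is Theorem~2 of \citet{DZZ25}.

\begin{theorem}\label{thm:structure}
Let $A=\mathsf{diag}(A_1,\dots,A_p)$ be symmetric, and let $A_1$ maximize $\opt_1(A_l,k)$. Then \eqref{spca} has an optimal solution supported on $A_1$ and at most $\binom r2$ other blocks.
\end{theorem}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} returns a feasible $X$ with $\tr(X^\top AX)\ge\opt_r(A,k)-rk\eps$. If the solver takes time $g_r(k,n)$ for $r$ components in dimension at most $n$, then the runtime is
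\[
\mo\Big(\frac d{d^\star}\,g_1(k,2d^\star)+\Big(\frac d{d^\star}\Big)^{m}g_r\big(k,2(m+1)d^\star\big)+d^2\Big).
\]
\end{theorem}

\begin{remark}
The number of calls does not depend on $k$. An approximate solver can also be used if one tries all unions of $\min\{m+1,p\}$ groups. The proof shows that one of these has optimal value at least $\opt_r(A,k)-rk\eps$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

\subsection{The number of blocks}

For $r\le2$, the identity matrix with blocks of size one shows that Theorem~\ref{thm:structure} is tight. It is in fact tight for every $r$.

\begin{theorem}\label{thm:example}
There are positive semidefinite block-diagonal matrices, with blocks of size at most $rk$, on which every optimal solution to \eqref{spca} meets
\begin{itemize}
\item[(i)] exactly $\binom r2+1$ blocks, for any given $r\ge3$ and $k\ge r^{2r}$;
\item[(ii)] $\Omega(r\min\{r,k\})$ blocks, for any given $r,k\ge20000$.
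\end{itemize}
\end{theorem}

A feasible solution meets at most $rk$ blocks, so (ii) is tight up to an absolute constant.

\subsection{The runtime}

Theorem~\ref{thm:example} does not exclude a fast way of finding the right blocks. We now consider arbitrary algorithms, and ask them only for the optimal value.

\begin{definition}[Estimator]
Fix $r$ and $k$, and let $\alpha\ge2$. An \emph{estimator of exponent $\alpha$} receives a positive semidefinite block-diagonal $A\in\R^{d\times d}$ with blocks of size at most $rk$, and a number $\eps>0$. All inputs are rationals of at most $\beta$ bits. It returns $\opt_r(A,k)$ within $\pm\eps$ in time $\mo(d^\alpha\beta^{\mo(1)})$. The hidden constants may depend on $r$ and $k$.
\end{definition}

On these inputs $d^\star\le rk$ at every threshold. Hence any framework with error $f(r,k)\eps$ and runtime $f'(r,k,d^\star)\,d^\alpha\beta^{\mo(1)}$ gives an estimator of exponent $\alpha$. Sub-problems of constant size can be compared exactly, and solved to accuracy $\eps$, in time $\beta^{\mo(1)}$ by quantifier elimination and bisection. Algorithm~\ref{alg} and exhaustive search therefore achieve the exponent
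\begin{equation}\label{eq:upper}
\max\big\{2,\ \min\{m,rk\}\big\}.
\end{equation}

\emph{Affine degeneracy testing} in dimension $D$ asks whether some $D+1$ of $n$ distinct points lie on a hyperplane. It can be done with $\mo(n^D)$ arithmetic operations, and this exponent is conjectured to be optimal; see \citet{ES95} and \citet{HIM18}.

\begin{theorem}\label{thm:degeneracy}
Let $r\ge4$ and $k\ge r^{2r}$. An estimator of exponent $\alpha$ yields an affine degeneracy test for $n$ points with $\beta$-bit integer coordinates in dimension $\binom r2-2$ that runs in time $\mo(n^\alpha\beta^{\mo(1)})$.
\end{theorem}

If the conjecture holds in the bit model, then the exponent of Algorithm~\ref{alg} is within an additive $2$ of the best possible. The next theorem covers small $k$ as well.

\begin{theorem}\label{thm:eth}
Assume ETH. There is an absolute constant $\delta_0>0$ such that, for all $r,k\ge20000$, every estimator has exponent at least $\delta_0\,r\min\{r,k\}$. By \eqref{eq:upper}, this is tight up to the constant.
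\end{theorem}

\section{Discussion}\label{sec:discussion}

The approximation guarantee of block-diagonalization extends to every number of components. Its runtime extends unchanged to two components, but under ETH no exponent independent of $r$ is possible. Our lower bounds apply to methods whose error vanishes with $\eps$, as that of \citet{DZZ25} does. They use a very small $\eps$, and they do not exclude faster methods with a fixed relative error. We leave open the gap between $m-2$ and $m$, and the least $k$ for which $m+1$ blocks can be necessary.

\appendix

\section{Additional related work}

The closest results are the decompositions of \citet{DZZ25} and \citet{CH26}. In both, each component lies in one block. \citet{CP22} study relaxations of the joint problem. \citet{DZ26} prove it NP-hard for two components and rank two, and give an approximation scheme when the rank and $r$ are fixed. Their hardness proof lets $k$ grow with the input, whereas our lower bounds fix $r$, $k$ and the block size.

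Several of our tools are standard. Passing to a vertex of a polytope is Carath\'eodory's argument, used here in the spirit of rank reduction \citep{P98}. The hardness of writing a point as a convex combination of few given points was studied by \citet{KTW11}, and \citet{HIM18} relate sparse regression to affine degeneracy. The ETH-hardness of $q$-SUM is due to \citet{PW10}. We do not use the 3SUM hypothesis, which \citet{AV26} refuted. Counting transcendence degrees, and replacing generic numbers by rapidly growing integers, are classical in algebraic complexity \citep{BCS97}.

\section{Deferred proofs}

\subsection{Proofs in Section~\ref{sec:approach}}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We first show by induction on $r$ that some optimal solution meets at most $m+1$ blocks. Let $X$ be optimal. Consider nonnegative weights $\mu_l$ on the blocks that $X$ meets. Let $D$ be the diagonal matrix that equals $\mu_lI$ on each such block and zero elsewhere. The $m+1$ equations
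\[
\sum_l\mu_l=1,\qquad x_i^\top Dx_j=0\quad(i<j)
\]
define a polytope, which contains the uniform weights. Take $\mu$ to be a vertex. It has at most $m+1$ nonzero entries.

For every $j$ and $s$, the vector $x_j+sDx_j$ is $k$-sparse and orthogonal to the other columns of $X$. By optimality, its Rayleigh quotient is stationary at $s=0$. Thus
\begin{equation}\label{eq:stat}
x_j^\top ADx_j=(x_j^\top Ax_j)(x_j^\top Dx_j).
\end{equation}
The set $J=\{j:Dx_j\ne0\}$ is nonempty. Put $y_j=D^{1/2}x_j/\|D^{1/2}x_j\|_2$ for $j\in J$, and $y_j=x_j$ otherwise. The columns in $J$ are mutually orthogonal and lie in the blocks of positive weight. The other columns avoid these blocks. Hence $Y$ is feasible. Since $D^{1/2}$ commutes with $A$, \eqref{eq:stat} gives $y_j^\top Ay_j=x_j^\top Ax_j$, so $Y$ is optimal.

If $J=[r]$, which is always so for $r=1$, we are done. Otherwise $Y$ consists of two families, of $r_1,r_2\ge1$ columns, on disjoint sets of blocks. Each family is optimal for its own set of blocks. By induction we may replace them so that the total number of blocks met is at most
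\[
\binom{r_1}2+\binom{r_2}2+2=m-r_1r_2+2\le m+1.
\]

It remains to include $A_1$. The case $r=1$ gives $\opt_1(A,k)=\opt_1(A_1,k)$. If our solution misses $A_1$, we can therefore replace its last column by an optimal vector of $A_1$ without loss. For $r\ge2$, the other $r-1$ columns are then optimal for $\mathsf{diag}(A_2,\dots,A_p)$. They can be chosen to meet at most $\binom{r-1}2+1\le m$ blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Obtain $\widetilde A$ from $A$ by zeroing all entries between different groups. A $k$-sparse unit vector satisfies $|x^\top(A-\widetilde A)x|\le\eps\|x\|_1^2\le k\eps$. Hence $\opt_r(\widetilde A,k)\ge\opt_r(A,k)-rk\eps$.

Every set $S$ tried by the algorithm has at least $r$ elements, because $m+1\ge r$. By Theorem~\ref{thm:structure}, one of them supports an optimal solution for $\widetilde A$. Multiply the rows of this solution in each group by a uniform random sign, independently across groups. The result is feasible and supported on $S$, and its expected value on $A$ is $\opt_r(\widetilde A,k)$. Thus $\opt_r(A_{S,S},k)\ge\opt_r(\widetilde A,k)$. The runtime follows from $p-1<d/d^\star$.
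\end{proof}

\subsection{The core and the completion problem}\label{app:core}

All our lower bounds start from the following data:
\begin{itemize}
\item a graph $H$ on $[r]$ with degrees at most $\Delta$, where $\Delta\ge1$, and \emph{targets} $T_{ij}=T_{ji}$ that vanish on non-edges;
\item for each $j$, an integer \emph{budget} $0\le h_j\le h$, and a subspace $\Xi_j\subseteq\R^r$ of vectors supported on the neighbors of $j$;
\item a list of \emph{helpers}, where helper $a$ has its own set of at most $rk$ coordinates, and on them a subspace $W_a$ and a matrix $B_a\succ0$.
\end{itemize}
A \emph{completion} consists of vectors $z_j^a\in W_a$ and $\xi_j\in\Xi_j$ such that
\begin{equation}\label{eq:completion}
\sum_a\|z_j^a\|_0\le h_j\quad(j\in[r]),\qquad
G_{ij}:=\sum_a\langle z_i^a,z_j^a\rangle=T_{ij}+\xi_i(j)+\xi_j(i)\quad(i\ne j).
\end{equation}

\textbf{The core.} Let $k\ge2h+10\Delta$. The core has one coordinate for each edge of $H$, and further disjoint sets of coordinates $P_1,\dots,P_r$, each numbered $1,2,\dots$. Define core vectors $v_1,\dots,v_r$ as follows. On the edge $\{i,j\}$ with $i<j$, the entry of $v_i$ is $1$ and that of $v_j$ is $-T_{ij}$. If $j$ is the $l$-th neighbor of $i$, then $v_j$ has the entries $-1,1$ at positions $2l-1,2l$ of $P_i$. All other entries are zero. We set
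\[
|P_j|=k-h_j-\|v_j\|_0\ \ge\ k/2+2\Delta .
\]
The core has at most $rk$ coordinates. Let $\bar u_j$ be the normalized indicator vector of $P_j$.

By interpolating and then subtracting the mean, we obtain a linear map $\omega_i:\Xi_i\to\R^{P_i}$ with the following properties. The vector $\omega_i(\xi)$ lists the values of a polynomial of degree below $2\Delta$, and its entries sum to zero. Its entry at $2l-1$ minus its entry at $2l$ is $\xi(j)$, where $j$ is the $l$-th neighbor of $i$. This map is injective, and for $i\ne j$,
\begin{equation}\label{eq:products}
\langle v_i,v_j\rangle=-T_{ij},\qquad\langle\bar u_i,v_j\rangle=0,\qquad\langle\omega_i(\xi),v_j\rangle=-\xi(j).
\end{equation}
The \emph{cost} of a completion is $\sum_{a,j}(z_j^a)^\top B_az_j^a+\sum_j\|\omega_j(\xi_j)\|_2^2$.

\textbf{The matrix.} For $\eta>0$ put $u_j=\bar u_j+\eta v_j$. Let $B_0$ be the projection of the core onto the orthogonal complement of $u_1,\dots,u_r$. Let $B$ be block-diagonal, with blocks $B_0$ and $B_a$. Let $\Pi$ project onto the orthogonal complement of the span of all $u_j$, $\omega_j(\Xi_j)$ and $W_a$. Then
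\[
M=B+\eta^{-3}\Pi
\]
is block-diagonal. Let $\val(\eta)$ be the minimum of $\tr(X^\top MX)$ over the feasible set of \eqref{spca}. For large $\kappa$, the matrix $A=\kappa I-M$ is positive semidefinite, and $\opt_r(A,k)=r\kappa-\val(\eta)$.

\begin{lemma}\label{lem:core}
Let $\Gamma\ge0$. If some completion has cost at most $\Gamma$, then $\val(\eta)\le\Gamma\eta^2$ for all $\eta>0$. Otherwise $\val(\eta)>\Gamma\eta^2+\eta^3$ for all sufficiently small $\eta>0$.
\end{lemma}

\begin{proof}
Given such a completion, put $y_j=u_j+\eta\,\omega_j(\xi_j)+\eta\sum_az_j^a$. These vectors are $k$-sparse, and they are orthogonal by \eqref{eq:completion} and \eqref{eq:products}. They satisfy $\sum_jy_j^\top My_j\le\Gamma\eta^2$. Also $\|y_j\|_2\ge\langle y_j,\bar u_j\rangle=1$, so normalizing them proves the first claim.

Now suppose that feasible matrices $X$ satisfy $\tr(X^\top MX)\le\Gamma\eta^2+\eta^3$ along a sequence $\eta\to0$. Then $\|\Pi x_j\|_2=\mo(\eta^{5/2})$, so
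\[
x_j=\sum_ib_{ij}u_i+\eta\sum_i\omega_i(\xi_{ij})+\eta\sum_az_j^a+o(\eta^2),\qquad\xi_{ij}\in\Xi_i,\quad z_j^a\in W_a.
\]
We have $x_j^\top Bx_j=\mo(\eta^2)$, and $B_0$ converges to a projection that fixes every $\omega_i(\Xi_i)$. Hence all $\xi_{ij}$ and $z_j^a$ are bounded, and so are the $b_{ij}$. Pass to a subsequence on which they converge and the supports of the $x_j$ are constant.

The limits of the $x_j$ are orthonormal $k$-sparse combinations of the $\bar u_i$. Since $|P_i|>k/2$, after reordering and changing signs we have $x_j\to\bar u_j$. In particular, $x_j$ is nonzero on all of $P_j$.

Let $i\ne j$. The vector $x_j$ has at most $k/2-2\Delta$ nonzero entries in $P_i$, and thus at least $4\Delta$ zeros there. At least $2\Delta$ of these lie at positions where all $v_l$ vanish. At those positions the polynomial $b_{ij}\bar u_i+\eta\,\omega_i(\xi_{ij})$ is $o(\eta^2)$. Its degree is below $2\Delta$, so it is $o(\eta^2)$ on all of $P_i$. Its two summands are orthogonal, so each is $o(\eta^2)$. Therefore
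\[
x_j=b_{jj}u_j+\eta\,\omega_j(\xi_{jj})+\eta\sum_az_j^a+o(\eta^2),\qquad b_{jj}\to1.
\]
We claim that the limits of $z_j^a$ and $\xi_{jj}$ form a completion. Outside $P_j$, the vector $x_j/\eta$ has at most $h_j+\|v_j\|_0$ nonzero entries and tends to $v_j+\sum_a\lim z_j^a$. This gives the budget constraints. Dividing $x_i^\top x_j=0$ by $\eta^2$ and using \eqref{eq:products} gives the equations in \eqref{eq:completion}. The cost of this completion is $\lim\eta^{-2}\tr(X^\top BX)\le\Gamma$.
\end{proof}

The next lemma makes the construction effective. Fix $r,k,H$, the budgets and the spaces $\Xi_j$. We allow parameters $\theta\in\R_{>0}^N$, with $N\ge0$ fixed, and call $\theta$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$. Suppose that $T$ and $\Gamma$ are fixed polynomials in $\theta$, and that the zero pattern of $T$ does not depend on $\theta$. Suppose that each helper follows one of finitely many templates, in which $B_a$ and a basis of $W_a$ are polynomials in $\theta$ and in a rational vector $c_a$. All fixed data are real algebraic.

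\begin{lemma}\label{lem:effective}
Assume that there is an estimator of exponent $\alpha$. Given $n$ helpers whose vectors $c_a$ have $\beta$-bit entries, in time $\mo(n^\alpha\beta^{\mo(1)})$ one can compute integers $\theta_i^\star\ge2^\beta$ and distinguish the following two cases:
\begin{itemize}
\item[(a)] a completion of cost at most $\Gamma$ exists at $\theta^\star$;
\item[(b)] no completion of cost at most $\Gamma$ exists at any generic $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
A feasible $X$ meets at most $rk$ helpers. Hence $\val(\eta)>\Gamma\eta^2+\eta^3$ holds for the whole list if it holds for every sublist of at most $rk$ helpers. For a sublist, this inequality is one of finitely many first-order formulas in its vectors $c_a$, in $\theta$, and in $L=1/\eta$. By the Tarski--Seidenberg theorem \citep{BPR06}, the truth of each formula is determined by the signs of finitely many integer polynomials.

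Substitute the $c_a$ and clear denominators. For a large constant $D$ and $R=2^{D\beta}$, the resulting polynomials in $(\theta,L)$ have degree below $D$ and coefficients of magnitude at most $R/2$. Put $\theta_i^\star=R^{D^{i-1}}$ and $L^\star=R^{D^N}$. Distinct monomials become distinct powers of $R$, and the highest one determines the sign. So each nonzero polynomial has the same sign at $(\theta^\star,L^\star)$ as its leading coefficient in $L$ has at $\theta^\star$, and this sign is nonzero. It is therefore also the sign at $(\theta,L)$, for a generic $\theta$ close to $\theta^\star$ and all large $L$.

Take $\theta=\theta^\star$ and $\eta=1/L^\star$. Lemma~\ref{lem:core} now gives $\val(\eta)\le\Gamma\eta^2$ in case (a). Applied to the sublists, it gives $\val(\eta)>\Gamma\eta^2+\eta^3$ in case (b). The matrix $M$ has dimension $\mo(n)$, and its entries lie in a fixed number field. Round the entries of each block symmetrically to rationals within $\eta^3/(10rk)$. This takes time $\beta^{\mo(1)}$ per block and changes the minimum by at most $\eta^3/10$. Finally, run the estimator on $\kappa I-M$ with $\eps=\eta^3/10$, where $\kappa$ is an integer bound on the norms of the blocks.
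\end{proof}

\subsection{Proofs of Theorem~\ref{thm:example}(i) and Theorem~\ref{thm:degeneracy}}

Let $r\ge3$, and let $\mathcal U$ be the space of upper triangular $r\times r$ matrices. For $Z\in\mathcal U$, let $\gamma(Z)=((Z^\top Z)_{ij})_{i<j}\in\R^m$. Every $c\in\R^m$ equals $\gamma(Z(c))$ for a unique $Z(c)\in\mathcal U$ with unit diagonal, given by the recursion $Z_{ij}=c_{ij}-\sum_{l<i}Z_{li}Z_{lj}$. Put $c^0_{ij}=i$ for $i<j$. Then $Z(c^0)$ has all entries on and above the diagonal equal to one. Define
\[
\Lambda_{ii}=0,\qquad\Lambda_{ij}=2r-i-j>0\quad(i\ne j),\qquad\ell(c)=2\sum_{i<j}\Lambda_{ij}c_{ij}.
\]

\begin{lemma}\label{lem:triangular}
There is a symmetric matrix $Q(c)$, whose entries are integer polynomials in $c$, with the following property. For all $c$ in a neighborhood $\mathcal N$ of $c^0$, we have $Q(c)\succ0$ and
\[
\tr(Z^\top Q(c)Z)\ge\ell(\gamma(Z))\qquad(Z\in\mathcal U),
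\]
with equality exactly for the scalar multiples of $Z(c)$.
\end{lemma}

\begin{proof}
The difference of the two sides is the quadratic form $F_c(Z)=\tr(Z^\top QZ)-\tr(Z\Lambda Z^\top)$ on $\mathcal U$. Write $Y=Z(c)$. Then $Y$ is in the kernel of $F_c$ exactly when $QY-Y\Lambda$ is strictly lower triangular. Multiplying by $Y^\top$, this says that $Y^\top QY$ agrees with $Y^\top Y\Lambda$ on and above the diagonal. This condition determines a unique symmetric $Q=Q(c)$. Its entries are integer polynomials in $c$, since those of $Y$ and $Y^{-1}$ are.

At $c=c^0$ the condition reads, for $i\le j$,
\[
\sum_{l\le j}Q_{il}=\sum_{l\ge i}\Lambda_{lj}=\sum_{l\ge i}(r-l)+(r-i-1)(r-j).
\]
Taking differences in $j$ gives $Q_{ij}=-(r-i-1)\le0$ for $i<j$. In particular $Q_{1j}<0$ for $j>1$.

Index the matrix of $F_{c^0}$ by the positions $(i,j)$ with $i\le j$. Its off-diagonal entries are $Q_{ii'}$ for two positions in one column, $-\Lambda_{jj'}$ for two positions in one row, and zero otherwise. They are nonpositive, and the all-ones vector is in the kernel. So this matrix is the Laplacian of a weighted graph. The graph is connected, because the first row is a clique and $(i,j)$ is adjacent to $(1,j)$ for $i>1$. Its second smallest eigenvalue is therefore positive.

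By continuity, the second smallest eigenvalue of $F_c$ is positive for $c$ near $c^0$. As $Z(c)$ lies in its kernel, $F_c$ is positive semidefinite with kernel $\R Z(c)$. Finally, let $Z$ have a nonzero last column $z$ and no other nonzero column. Then $z^\top Qz=F_c(Z)>0$.
\end{proof}

\textbf{The helpers.} Let $1\le q\le m$ and $c_1,\dots,c_n\in\mathcal N$. Take $H$ complete, and put
\[
T=c^0,\qquad\Xi_j=\{0\},\qquad h_j=(q+1)^j-1,\qquad\Gamma=\ell(c^0).
\]
The coordinates of each helper form $r$ disjoint sets, of sizes $w_i=(q+1)^{i-1}$. Let the columns of $E$ be their normalized indicator vectors. Let $W_a$ be the range of $E$, and put $B_a=EQ(c_a)E^\top+I-EE^\top$. Since $q+1\le r^2/2$, every $k\ge r^{2r}$ satisfies $k\ge2h_r+10(r-1)$, as Appendix~\ref{app:core} requires.

\begin{lemma}\label{lem:cone}
A completion of cost at most $\Gamma$ exists if and only if $c^0$ is a nonnegative combination of at most $q$ of the vectors $c_a$.
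\end{lemma}

\begin{proof}
If $c^0=\sum_a\mu_ac_a$ is such a combination, let $z_j^a$ be column $j$ of $\sqrt{\mu_a}\,EZ(c_a)$. The budgets hold because $q(w_1+\dots+w_j)=h_j$. The inner products sum to $c^0$, and the cost is $\sum_a\mu_a\ell(c_a)=\Gamma$.

Conversely, take a completion of cost at most $\Gamma$, and write $(z_1^a,\dots,z_r^a)=EZ^a$. Since $h_j<w_{j+1}$ for $j<r$, each $Z^a$ is upper triangular. Since $h_1=q$, at most $q$ of the entries $Z_{11}^a$ are nonzero. We have $\sum_a\gamma(Z^a)=c^0$, so
\[
\Gamma\ge\sum_a\tr\big((Z^a)^\top Q(c_a)Z^a\big)\ge\sum_a\ell(\gamma(Z^a))=\Gamma.
\]
By Lemma~\ref{lem:triangular}, $Z^a=Z_{11}^aZ(c_a)$ for every $a$. Thus $c^0=\sum_a(Z_{11}^a)^2c_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}(i)]
Take $q=n=m$ and $c_a=c^0+\delta e_a$, where $e_1,\dots,e_m$ is the standard basis and $\delta>0$ is small. The equation $\sum_a\mu_ac_a=c^0$ has the unique solution $\mu=c^0/(\|c^0\|_1+\delta)$, and all its entries are positive. By Lemmas~\ref{lem:core} and~\ref{lem:cone}, $\val(\eta)\le\Gamma\eta^2$. For small $\eta$, this inequality fails once any one helper is deleted. So every optimal solution meets all $m$ helpers. It also meets the core, because otherwise $\tr(X^\top MX)\ge\min_a\lambda_{\min}(B_a)>\Gamma\eta^2$ for small $\eta$.
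\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degeneracy}]
Let $q=m-1$ and $n\ge q$. Append a coordinate $1$ to each input point, to obtain $s_1,\dots,s_n\in\mathbb Z^q$. The input is degenerate exactly when some $q$ of these vectors are linearly dependent.

For signs $\sigma_a\in\{\pm1\}$, put $c_a=c^0+\delta\,(0,\sigma_as_a)$, where the first coordinate is that of the pair $\{1,2\}$. A rational $\delta>0$ of $\mo(\beta)$ bits ensures $c_a\in\mathcal N$. Since $c^0_{12}=1$, the equation $\sum_a\mu_ac_a=c^0$ is equivalent to
\[
\sum_a\mu_a=1,\qquad\sum_a\mu_a\sigma_as_a=0.
\]
If the input is not degenerate, then the condition of Lemma~\ref{lem:cone} fails for all signs. If it is degenerate, then the condition holds whenever the signs agree with those of a dependency among $q$ of the vectors.

Any $q$ distinct binary strings are distinguished by at most $q-1$ positions. It therefore suffices to try the $\mo(\log^{q-1}n)$ sign patterns in which $\sigma_a$ depends on at most $q-1$ bits of $a$. We test each pattern by Lemma~\ref{lem:effective}, with $N=0$. The points are distinct, so $\log n=\mo(\beta)$, and the runtime follows.
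\end{proof}

\subsection{Proofs of Theorem~\ref{thm:example}(ii) and Theorem~\ref{thm:eth}}

Let $r,k\ge20000$. Put $t=31$, $w=9t^2$ and $w'=w+t-1$. Choose a prime $\rho\in[r/(2t),r/t]$, and let $\sigma=\min\{\rho,\lfloor k/20000\rfloor\}$.

\textbf{The graph.} Label $t\rho$ of the $r$ columns by $[t]\times\mathbb Z_\rho$. The remaining columns are isolated in $H$ and have budget zero. A \emph{type} is a pair $\tau=(b,s)$ with $b\in\mathbb Z_\rho$ and $s\in\{0,\dots,\sigma-1\}$. The number of types is
\[
q=\rho\sigma=\Omega(r\min\{r,k\}).
\]
The columns of $\tau$ are $j_i(\tau)=(i,b+(i-1)s)$ for $i\in[t]$. Two types share at most one column. Each labeled column belongs to $\sigma$ types, and we give it the budget $h=\sigma w'$.

The vector $\theta$ consists of $N=q\binom t2+1$ parameters: a number $\lambda$, and numbers $g^\tau_{ii'}$ for all $\tau$ and $i<i'$. We join $j_i(\tau)$ to $j_{i'}(\tau)$ by an edge with target $g^\tau_{ii'}$. We also join the \emph{hubs} $(1,0),(1,1),\dots,(1,\rho-1)$ in a path, with targets zero. The degrees are at most $\Delta=32\sigma$, so $2h+10\Delta=17678\,\sigma\le k$.

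If $j$ is not a hub, then $\Xi_j=\{0\}$. For a hub $j$, let $\tau$ range over the types with $j_1(\tau)=j$, and let $j'$ range over the neighbors of $j$ on the path. Then $\Xi_j$ consists of the vectors $\xi$ supported on the columns $j_2(\tau),j_3(\tau),j'$ that satisfy
\[
\xi(j_2(\tau))+\xi(j_3(\tau))=0\ \text{ for each }\tau,\qquad\sum_\tau\xi(j_2(\tau))+\sum_{j'}\xi(j')=0.
\]
Write $G^\tau_{ii'}$ for the entry of $G$ at $(j_i(\tau),j_{i'}(\tau))$. By \eqref{eq:completion}, every completion satisfies
\begin{equation}\label{eq:read}
\begin{gathered}
g^\tau_{ii'}=G^\tau_{ii'}\quad(ii'\ne12,13),\qquad g^\tau_{12}+g^\tau_{13}=G^\tau_{12}+G^\tau_{13},\\
\sum_\tau g^\tau_{12}=\sum_\tau G^\tau_{12}+\sum_{\text{path edges }jj'}G_{jj'}.
\end{gathered}
\end{equation}

\textbf{The helpers.} An instance of $q$-SUM gives a list $L_\tau$ of integers for each type. A solution is a choice of $c_\tau\in L_\tau$ with $\sum_\tau c_\tau=0$. We create one helper for each $\tau$ and $c\in L_\tau$. Put
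\[
g^{\tau,c}_{12}=g^\tau_{12}+\lambda c,\qquad g^{\tau,c}_{13}=g^\tau_{13}-\lambda c,\qquad g^{\tau,c}_{ii'}=g^\tau_{ii'}\ \text{ otherwise}.
\]
The helper has $B_a=I$, and $W_a$ is spanned by $t$ \emph{pieces} $y_1,\dots,y_t$. Each piece has $w$ private coordinates, with entries $1$. Each pair $i<i'$ shares one further coordinate, on which $y_i$ equals $g^{\tau,c}_{ii'}$ and $y_{i'}$ equals $1$. Thus $\langle y_i,y_{i'}\rangle=g^{\tau,c}_{ii'}$. Also $\|y_i\|_0\le w'$, with equality for generic $\theta$.

\begin{lemma}\label{lem:sum}
There is a constant $C=C(r,k)$ such that the following hold.
\begin{itemize}
\item[(i)] If the instance has a solution with $\max\{1,|c_\tau|\}\le\|\theta\|_2$ for all $\tau$, then some completion has cost at most $C\|\theta\|_2^4$.
\item[(ii)] If $\theta$ is generic and a completion exists, then the instance has a solution.
\end{itemize}
\end{lemma}

\begin{proof}
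(i) Place piece $y_i$ of helper $(\tau,c_\tau)$ in column $j_i(\tau)$. At the hub $j_1(\tau)$, set $\xi(j_2(\tau))=-\xi(j_3(\tau))=\lambda c_\tau$. The entries on the path must satisfy $\xi_j(j')=-\xi_{j'}(j)$ and the sum condition at each hub. They thus form a flow with prescribed divergences, which exists because $\sum_\tau c_\tau=0$. All entries are $\mo(\|\theta\|_2^2)$, which bounds the cost.

(ii) Expand every $z_j^a$ in the pieces of its helper. Call each nonzero coefficient of a piece $y_i$ a \emph{use} of the index $i$. Let $n_\tau$ be the total number of uses in helpers of type $\tau$. Call $\tau$ \emph{regular} if exactly one of its helpers is used, each index is used once, and these $t$ uses are in distinct columns.

A regular type occupies $w't$ nonzero entries, and any type occupies at least $wn_\tau$. The budgets sum to $qw't$. So, if the set $\mathcal I$ of irregular types is nonempty, then
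\begin{equation}\label{eq:budget}
\sum_{\tau\in\mathcal I}(n_\tau-t)\le\frac{t(t-1)}w\,|\mathcal I|<\frac{|\mathcal I|}9.
\end{equation}

A field generated over $\mathbb Q$ by fewer than $N$ numbers cannot contain all entries of $\theta$. Suppose that $\mathcal I\ne\emptyset$. We construct such a field $K$, generated by $\lambda$ and a list of numbers for each type. These lists will ensure that each type's contribution to each $G_{jj'}$, $j\ne j'$, lies in $K$. All quantities in \eqref{eq:read} then lie in $K$. Given this, we will check that $g^\tau_{12}\in K$ for every $\tau$, so that $K$ contains all entries of $\theta$. We drop the superscript $\tau$ and consider three cases.

\emph{Case 1: $\tau$ is regular.} Let $(\tau,c)$ be its helper and $z_i$ the coefficient of $y_i$. List the $\binom t2$ numbers $\pi_{ii'}=z_iz_{i'}g^c_{ii'}$. They are the only nonzero contributions of $\tau$. Moreover,
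\begin{equation}\label{eq:tetrad}
g_{12}+\lambda c=\frac{\pi_{12}\pi_{45}}{\pi_{14}\pi_{25}}\cdot\frac{g_{14}g_{25}}{g_{45}},\qquad
g_{13}-\lambda c=\frac{\pi_{13}\pi_{67}}{\pi_{16}\pi_{37}}\cdot\frac{g_{16}g_{37}}{g_{67}}.
\end{equation}
Together with \eqref{eq:read} and $\lambda\in K$, either identity gives $g_{12}\in K$.

\emph{Case 2: $\tau$ is irregular, but each index is used exactly once.} Call a pair of indices \emph{visible} if its two uses are in the same helper and in distinct columns. Only visible pairs contribute, and we list $\pi_{ii'}$ for these. At least one pair is invisible. If two or more are, we also list $g_{12}$. If exactly one is, then a single helper is used. The two identities in \eqref{eq:tetrad} involve disjoint sets of pairs, so one of them gives $g_{12}\in K$. In both situations we list at most $\binom t2-1$ numbers.

\emph{Case 3: some index is unused or repeated.} Let $t'$ be the number of indices used, so that $(t-t')+(n_\tau-t')\ge1$. If $i$ is used exactly once, let $z_i$ be its coefficient. Otherwise let $z_i=1$. We list:
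\begin{itemize}
\item the $\binom{t'}2$ products $z_iz_{i'}g_{ii'}$ for used indices $i<i'$;
\item the coefficients of all uses of repeated indices, at most $2(n_\tau-t')$ numbers;
\item for each repeated $i$, the value of $\|y_i\|_2^2$ at $c=0$, at most $n_\tau-t'$ numbers;
\item the five numbers $g_{12},g_{13},z_1,z_2,z_3$.
\end{itemize}
Every contribution is a sum of terms $\zeta\zeta'\langle y_i,y_{i'}\rangle$, where $\zeta,\zeta'$ are the coefficients of two distinct uses in one helper. If $i\ne i'$, this term is the product of $\zeta/z_i$, $\zeta'/z_{i'}$ and $z_iz_{i'}g^c_{ii'}$, which all lie in $K$. If $i=i'$, then $i$ is repeated, and $\|y_i\|_2^2$ differs from its value at $c=0$ by an integer polynomial in $g_{12},g_{13},\lambda$. So this term also lies in $K$. Since $\binom t2-\binom{t'}2\ge15(t-t')$, the length of the list is at most
\[
\binom t2-15(t-t')+3(n_\tau-t')+5=\binom t2+9(n_\tau-t)-6\big[(t-t')+(n_\tau-t')\big]+5.
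\]

In Cases 2 and 3, the list thus has length at most $\binom t2+9(n_\tau-t)-1$. By \eqref{eq:budget}, $K$ has fewer than $1+q\binom t2=N$ generators. This contradiction shows that every type is regular.

Let $(\tau,c_\tau)$ be the helpers used. Now let $K$ be generated by the $N-1$ numbers of Case 1, without $\lambda$. By \eqref{eq:read} and \eqref{eq:tetrad}, $K$ contains every $g^\tau_{12}+\lambda c_\tau$, and also $\sum_\tau g^\tau_{12}$. Hence it contains $\lambda\sum_\tau c_\tau$. If the integer $\sum_\tau c_\tau$ were nonzero, then $K$ would contain $\lambda$, and with it all entries of $\theta$. Therefore $\sum_\tau c_\tau=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}(ii)]
Take $L_\tau=\{0\}$ for every $\tau$, a generic $\theta$ with $\|\theta\|_2\ge1$, and $\Gamma=C\|\theta\|_2^4$. By Lemma~\ref{lem:sum}, a completion of cost at most $\Gamma$ exists. Deleting a helper empties its list, and then no completion exists. By Lemma~\ref{lem:core}, for small $\eta$ every optimal solution meets all $q$ helpers.
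\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Suppose that there is an estimator of exponent $\alpha$. Take $C$ to be an integer and $\Gamma=C\|\theta\|_2^4$. By Lemmas~\ref{lem:effective} and~\ref{lem:sum}, $q$-SUM on lists of $n$ integers of $\beta$ bits can be decided in time $\mo(n^\alpha\beta^{\mo(1)})$.

By the sparsification lemma \citep{IPZ01}, ETH implies that 3-SAT needs time exponential in its number of clauses. The textbook reduction to Subset Sum then gives an absolute $\delta>0$ such that Subset Sum on $\nu$ integers of $\mo(\nu)$ bits cannot be solved in time $\mo(2^{\delta\nu})$. Split the integers into $q$ nearly equal groups, list the subset sums of each group, and subtract the target from the first list. This is an equivalent instance of $q$-SUM with $n\le2^{\lceil\nu/q\rceil}$ and $\beta=\mo(\nu)$. It is decided in time $2^{\alpha\nu/q}\nu^{\mo(1)}$. Hence $\alpha\ge\delta q=\Omega(r\min\{r,k\})$.
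\end{proof}

\end{document}
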